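# LIMITS OF SEQUENTIAL BAYESIAN LEARNING FROM BELIEF-BASED RANDOM DECISIONS WITH GAUSSIAN SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Bayesian agents who decide one after another between two Gaussian hypotheses, with signal-to-noise ratio $d^2\le 1$. Each agent sees all earlier decisions and draws its own from a known function of its private belief. We determine how much such functions can accelerate the convergence of the expected social belief. If all agents use the same function, the optimal number of agents for accuracy $\varepsilon\le 1/4$ is of order $d^{-4}\log^3(1/\varepsilon)$. It is of order $d^{-3}\log^2(1/\varepsilon)$ if they may use different nondecreasing functions chosen in advance, and $d^{-2}\log(1/\varepsilon)$ if monotonicity is also dropped. The upper and lower bounds match up to absolute constants. We also give a necessary and sufficient condition for one function to attain a given convergence rate at all large times. The lower bounds extend an argument from the maximum overhang problem.

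***Index Terms***— social learning, Bayesian learning, random decision making, convergence rate, lower bounds

## 1. INTRODUCTION

Agents who learn from each other's decisions aggregate information slowly, because a confident agent reveals little of its observation. Rational agents with unbounded signals do learn the truth [1], but with Gaussian signals the social log-odds grow only like $\sqrt{\log n}$ [2]. Conditions for a finite expected number of mistakes are given in [3], and limits on a planner who uses disclosure and transfers are given in [4]. Several departures from rationality have also been studied, including logit choice [5] and the occasional revelation of private signals. For the latter, with binary signals, the optimal error probability is of order $1/n$ [6].

Wang and Djurić [7, 8] model a decision as a random function of the agent's private belief. In [7], each agent samples its decision from its posterior, and the main theorem states that the expected social belief converges to the truth. No rate is given. The simulations show that the random rule eventually overtakes the rational one, and that it does so late when the signals are weak.

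This raises the question of how fast the expected social belief can converge under *any* map from beliefs to decisions. To our knowledge, earlier work does not answer it. We answer it for the Gaussian model of [7], up to absolute constants in the exponent, for every number of agents and every signal-to-noise ratio at most one. This range includes all the experiments in [7].

For a given signal strength, the expected belief in the false hypothesis is at least of order $1/n$ under the rule of [7]. The best common rule for $n$ agents reduces it to $\exp(-\Theta(n^{1/3}))$. The best predetermined sequence of monotone rules reduces it to $\exp(-\Theta(n^{1/2}))$. Our criterion is the accuracy of the social belief, and we do not claim that these rules minimize the agents' own mistakes.

The closest technique is that of Paterson, Peres, Thorup, Winkler and Zwick [9, Lemma 5.10]. They show that spreading a point mass to distance $R$ by local mean-preserving moves requires order $R^3$ moves, by comparing a second moment with an energy. Extensions and greedy strategies appear in [10]. We borrow both the comparison and the greedy idea. In our problem the moves have unbounded range and exponentially small probabilities matter, so we build the energy from the logarithm of a Bayes risk.

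Section 2 gives the model and Section 3 the decision rules. Section 4 proves that they are optimal in order. Section 5 compares them with the rule of [7], and Section 6 concludes.

## 2. PROBLEM STATEMENT

Agents $A_1,A_2,\dots$ receive observations generated under one of two equally likely hypotheses,
$$\mathcal H_1: y_n=\theta+w_n,\qquad \mathcal H_0: y_n=w_n,$$
where the $w_n$ are independent $\mathcal N(0,\sigma_w^2)$ variables. Throughout, $d=\theta/\sigma_w\in(0,1]$. Under $\mathcal H_k$, the log-likelihood ratio $X_n$ of $y_n$ has law $\mathcal N((k-\frac12)d^2,d^2)$. We write $P_k$ and $\mathbb E_k$ for probability and expectation under $\mathcal H_k$, and $\mathbb E=(\mathbb E_0+\mathbb E_1)/2$.

Let $\alpha_n\in\{0,1\}$ be the decision of $A_n$. The social belief is $\pi_n=p(\mathcal H_1\mid\alpha_{1:n})$, with log-odds $L_n$ and $L_0=0$. The private belief of $A_n$ then has log-odds $L_{n-1}+X_n$.

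A *rule* is a Borel function $f:\mathbb R\to[0,1]$. A *schedule* is a sequence of rules $f_1,f_2,\dots$, chosen in advance and known to all agents. The agents decide according to
$$p(\alpha_n=1\mid\alpha_{1:n-1},y_n)=f_n(L_{n-1}+X_n).\tag{1}$$
A schedule is *fixed* if all the $f_n$ are equal, and *monotone* if each $f_n$ is nondecreasing. A fixed schedule need not be monotone. The rule of [7] is $f(z)=1/(1+e^{-z})$, and the rational rule is $f(z)=\mathbf 1\{z>0\}$.

By Bayes' rule, $1-\mathbb E_1\pi_n=\mathbb E_0\pi_n=2\mathbb E[\pi_n(1-\pi_n)]$. We define the exponent $I_n\ge0$ by
$$\mathbb E_1\pi_n=1-\tfrac12e^{-I_n}.\tag{2}$$
It is nondecreasing in $n$, since $\pi_n$ is a martingale. We will show that its largest value over fixed, monotone and arbitrary schedules is, respectively, of order
$$W_F=\min\{(nd^4)^{1/2},(nd^4)^{1/3}\},\quad W_M=\min\{(nd^3)^{2/3},(nd^3)^{1/2}\},\quad W_A=nd^2.\tag{3}$$
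The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. THE PROPOSED DECISION RULES

For a rule $f$, let $F_1$ be the convolution of $f$ with the $\mathcal N(0,d^2)$ density, and let $F_0=1-F_1$. At social log-odds $x$, decision $a$ has probability
$$p_k(a|x)=F_a\big(x+(k-\tfrac12)d^2\big)\tag{4}$$
under $\mathcal H_k$. Put
$$\Delta_a(x)=\log\frac{p_1(a|x)}{p_0(a|x)},\qquad D(x)=p_1(1|x)-p_0(1|x).$$
Decision $a$ moves the social log-odds from $x$ to $x+\Delta_a(x)$. If $f=0$ or $f=1$ almost everywhere, only one decision occurs and the belief does not move. Otherwise all the probabilities in (4) are positive.

Let $m_n$ be the measure that, for each possible history $h=\alpha_{1:n}$, puts mass $\sqrt{P_0(h)P_1(h)}$ at the point $\log(P_1(h)/P_0(h))$. It is determined by $f_1,\dots,f_n$ and does not depend on the realized decisions. With $\rho(J)=4(J+\sqrt J)$, the three designs are as follows.

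**Design 1 (fixed).** For a horizon $n$, every agent uses the logit rule
$$\psi_R(z)=\frac1{1+e^{-z/R}},\qquad R=\rho(W_F).$$
Thus an agent raises its two posterior probabilities to the power $1/R$, normalizes them, and samples.

**Design 2 (monotone).** Agent $A_i$ uses $\mathbf 1\{z>\tau_i\}$, where $\tau_i\in d\mathbb Z$ maximizes $m_{i-1}([\tau-d,\tau+d])$.

**Design 3 (arbitrary).** Agent $A_i$ uses whichever of $\frac12(1+\sin(z/d))$ and $\frac12(1+\cos(z/d))$ gives the larger value of $\int D^2\,dm_{i-1}$.

Designs 2 and 3 do not depend on the horizon.

## 4. ANALYSIS

It is convenient to work with the Bhattacharyya coefficient
$$B_n=m_n(\mathbb R)=\mathbb E\,\mathrm{sech}(L_n/2),\qquad J_n=-\log B_n.$$
Since $e^{-I_n}=\mathbb E\,\mathrm{sech}^2(L_n/2)$ lies between $B_n^2$ and $B_n$, we have
$$J_n\le I_n\le 2J_n.\tag{5}$$
Note also that $\int e^{\pm x/2}\,m_n(dx)=1$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge1$ and $0<d\le1$.*

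*(a) Every fixed schedule has $I_n\le CW_F$, and Design 1 has $I_n\ge cW_F$.*

*(b) Every monotone schedule has $I_n\le CW_M$, and Design 2 has $I_n\ge cW_M$.*

*(c) Every schedule has $I_n\le CW_A$, and Design 3 has $I_n\ge cW_A$.*

The proof uses three lemmas. The first measures the progress made by one agent.

**Lemma 1.** *Let $D$ correspond to the rule of $A_i$. Then*
$$J_i-J_{i-1}\ge\frac1{2B_{i-1}}\int D^2\,dm_{i-1}.\tag{6}$$
*Moreover, if $R>0$ and $R\ge\rho(J_{i-1})$, then $m_{i-1}([-R,R])\ge B_{i-1}/2$.*

*Proof:* We have $B_i=\int\sum_a\sqrt{p_0(a|x)p_1(a|x)}\,m_{i-1}(dx)$. The sum is at most $\sqrt{1-D^2}\le1-D^2/2$, which gives (6).

For the second claim, we drop the index. Since
$$\cosh^2(R/4)\ge\cosh^2(\sqrt J)\cosh^2 J\ge(1+J)\cosh J\ge e^J,$$
we get $\cosh(R/2)-1\ge2(1-B)/B$. Now apply Markov's inequality to $\int(\cosh(x/2)-1)\,dm=1-B$. $\square$

For the impossibility results, let $K(x,z)=e^{-|x-z|/2}$ and
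$$r_n(z)=\sum_h\min\{e^{-z/2}P_1(h),\,e^{z/2}P_0(h)\}=\int K(x,z)\,m_n(dx).$$
This is a weighted Bayes risk for testing the hypotheses from $\alpha_{1:n}$. Define
$$v_n=-\log r_n,\qquad g_n(z)=v_n(z)-|z|/2,\qquad S=\int g_n(z)\,dz.$$
The function $v_n$ is $\frac12$-Lipschitz, and $r_n\le r_0=e^{-|z|/2}$. Hence $g_n$ is nonnegative, $1$-Lipschitz and largest at $0$. It vanishes outside any interval that contains $0$ and the atoms of $m_n$.

Because $r_n(0)\le B_n$, we have $J_n\le g_n(0)$. Jensen's inequality applied to $B_n=\frac14\int e^{-|z|/2}e^{-g_n(z)}dz$ gives $J_n\le S/4$. Together with the Lipschitz property, this yields
$$J_n\le g_n(0)\le\sqrt S,\qquad J_n\le S.\tag{7}$$

The effect of one rule on the risk is described by
$$t(x,z)=\begin{cases}\sum_a\big(p_1(a|x)-e^{z-x}p_0(a|x)\big)_+,&z\ge x,\\[2pt] \sum_a\big(p_0(a|x)-e^{x-z}p_1(a|x)\big)_+,&z\le x.\end{cases}$$
This function is nonincreasing as $z$ moves away from $x$. Its maximum $|D(x)|$ is at most the total variation distance between the two signal laws, which is at most $d/\sqrt{2\pi}<1/2$. Let $t_i$ correspond to $f_i$. Splitting each history according to $\alpha_i$ gives
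$$r_{i-1}(z)-r_i(z)=\int t_i(x,z)K(x,z)\,m_{i-1}(dx).\tag{8}$$
Let $\delta_i=g_i-g_{i-1}\ge0$. Below, $0/0=0$, and a positive number divided by $0$ is $\infty$.

**Lemma 2.** *Suppose that the Borel functions $\eta_1,\dots,\eta_n\ge0$ satisfy*
$$\int\frac{t_i(x,z)}{\eta_i(z)^2}\,dz\le1\quad\text{for every atom $x$ of }m_{i-1}.\tag{9}$$
*Then*
$$\sum_{i=1}^n\int\frac{\delta_i^2}{\eta_i^2}\,dz\le8S+32\sqrt S.\tag{10}$$

*Proof:* Put $Q_i=\int(\delta_i/r_{i-1})\,dm_{i-1}$. We bound each term of (10) by $16Q_i$, and then bound $\sum_iQ_i$.

Fix $i$, and abbreviate $r=r_{i-1}$, $m=m_{i-1}$ and $t=t_i$. By (8),
$$u(z):=1-\frac{r_i(z)}{r(z)}=\int t(x,z)\frac{K(x,z)}{r(z)}\,m(dx)\le\frac12 .$$
Since $\delta_i=-\log(1-u)$, we have $u\le\delta_i\le2u$. Write $u=u_-+u_+$, where the two terms integrate over $x\le z$ and $x>z$, respectively.

For $x\le x'\le z$ we have $K(x,z)=K(x,x')K(x',z)$ and $r(z)\ge K(x',z)r(x')$. Therefore
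$$t(x,z)\frac{K(x,z)}{r(z)}\le t(x,x')\frac{K(x,x')}{r(x')},\qquad\frac{K(x',z)}{r(z)}\le\frac1{r(x')}.$$
The square $u_-(z)^2$ is a symmetric double integral, so it is at most twice its part over $x\le x'$. Integrating first in $x$ and using the last display, we obtain
$$u_-(z)^2\le2\int_{x'\le z}t(x',z)\frac{u(x')}{r(x')}\,m(dx').$$
The same bound holds for $u_+$, with $x'>z$. It follows that
$$\delta_i(z)^2\le8\big(u_-(z)^2+u_+(z)^2\big)\le16\int t(x,z)\frac{\delta_i(x)}{r(x)}\,m(dx).$$
Dividing by $\eta_i(z)^2$ and integrating, we get $\int\delta_i^2/\eta_i^2\le16Q_i$ from (9).

Next define the energy $\mathcal E_i=\int(\frac14-(v_i')^2)\,dz$, so that $\mathcal E_0=0$. In the sense of distributions, $r_i''=r_i/4-m_i$. Hence
$$v_i''=\frac{m_i}{r_i}+(v_i')^2-\frac14\ \ge\ \frac{m_i}{r_i}-\frac14 .$$
The function $\delta_i=v_i-v_{i-1}$ is nonnegative, Lipschitz and compactly supported. Integration by parts gives
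$$\mathcal E_i-\mathcal E_{i-1}=-\int\delta_i'\,(v_{i-1}'+v_i')=\int\delta_i\,(v_{i-1}''+v_i'')\ge Q_i-\frac12\int\delta_i .$$
For $z>0$ we have $\frac14-(v_n')^2\le\frac12-v_n'=-g_n'$, and a symmetric bound holds for $z<0$. Thus $\mathcal E_n\le2g_n(0)\le2\sqrt S$. Summing over $i$ gives $\sum_iQ_i\le2\sqrt S+S/2$, which proves (10). $\square$

The next lemma supplies the functions $\eta_i$. In part (i), the zeros of $D$ act as barriers. They are confounding beliefs in the sense of [1], and the monotonicity used in the proof is a form of the posterior monotonicity studied in [11].

**Lemma 3.** *Let $f$ be a rule, and let $U$ be a connected component of the open set $\{D\ne0\}$.*

*(i) Both maps $x\mapsto x+\Delta_a(x)$ send $U$ into $U$.*

*(ii) There is a Borel function $\eta$ with $0\le\eta\le Cd$ and $\int\eta\le Cd^2$ such that $\int t(x,z)/\eta(z)^2\,dz\le1$ for all $x\in U$.*

*(iii) If $0\in U$, there is a finite $C_{f,d}$ such that $|x+\Delta_a(x)|\le|x|+C_{f,d}$ on $U$ for both $a$.*

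*Proof:* The function $\Lambda_a(x)=\log F_a(x)+x^2/(2d^2)$ is the logarithm of the Laplace transform of a nonzero measure with a density, so it is strictly convex. By (4),
$$x+\Delta_a(x)=\Lambda_a(x+d^2/2)-\Lambda_a(x-d^2/2),$$
which is strictly increasing. Both maps fix every zero of $D$, including any finite endpoint of $U$. This proves (i).

Let $a$ be the decision for which $\Delta_a>0$ on $U$. Abbreviate $\Delta=\Delta_a$ and $p_k(x)=p_k(a|x)$, so that $p_0(x)=p_1(x-d^2)$. On $U$, put $b=\sqrt{p_1}\,\Delta$. We first prove three estimates:
$$b\le\sqrt2\,d,\qquad\int_Ub\le Cd^2,\qquad p_1(z)\ge e^{-2}p_1(x)\ \text{ for }x\le z\text{ in }U.\tag{11}$$

For the first, let $X$ and $\alpha$ be the log-likelihood ratio and decision of an agent at social log-odds $x$. Then $e^{-\Delta}=\mathbb E_1[e^{-X}\mid\alpha=a]$. Jensen's inequality gives $0<\Delta\le\mathbb E_1[X\mid\alpha=a]$, so $p_1\Delta^2\le\mathbb E_1X^2\le2d^2$.

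For the second, the Cauchy–Schwarz inequality gives $p_1=\mathbb E_0[e^X\mathbf 1\{\alpha=a\}]\le e^{d^2/2}\sqrt{p_0}$. Therefore
$$b\le e^{1/4}p_0^{1/4}\Delta\le4e^{1/4}\big(p_1^{1/4}-p_0^{1/4}\big).$$
Since $p_0$ is a translate of $p_1$ by $d^2$ and $0\le p_1\le1$, the integral of $p_1^{1/4}-p_0^{1/4}$ over any bounded interval is at most $d^2$. The second estimate follows.

For the third, let $\lambda=\log p_1$. Convexity of $\Lambda_a$ gives $\lambda''\ge-1/d^2$. As $\lambda(x)-\lambda(x-d^2)=\Delta(x)>0$, the derivative $\lambda'$ is positive somewhere in $(x-d^2,x)$. Hence $\lambda'\ge-2$ on $[x,x+d^2]$, and $\lambda\ge\lambda(x)-2$ there. The point $z$ is reached from this interval by steps of length $d^2$ that end in $U$. Each such step increases $\lambda$, because $\Delta>0$ on $U$. This proves (11).

Now define
$$\eta_+(z)=\sup\{b(x):x\in U,\ x<z<x+\Delta(x)\},$$
with $\sup\emptyset=0$. Its strict superlevel sets are open, and $\eta_+\le\sqrt2\,d$. For $x\in U$ and $z\ge x$,
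$$t(x,z)=p_1(x)\big(1-e^{z-x-\Delta(x)}\big)_+\le p_1(x)\,(x+\Delta(x)-z)_+ .$$
Consequently,
$$\int_x^\infty\frac{t(x,z)}{\eta_+(z)^2}\,dz\le\frac{p_1(x)\Delta(x)^2}{2b(x)^2}=\frac12 .$$

To bound $\int\eta_+$, fix $s>0$. The set $\{\eta_+>s\}$ is the union of the intervals $(x,x+\Delta(x))$ with $b(x)>s$. Let $O\subset U$ be the union of their open left halves. Doubling each component of $O$ to the right covers $\{\eta_+>s\}$, so this set has measure at most $2|O|$.

If $z$ is in the left half of $(x,x+\Delta(x))$, then $z+\Delta(z)>x+\Delta(x)$ implies $\Delta(z)>\Delta(x)/2$. By (11), $b(z)>b(x)/(2e)$. Thus
$$|\{\eta_+>s\}|\le2\,|\{z\in U:b(z)>s/(2e)\}|.$$
Integrating over $s$ gives $\int\eta_+\le4e\int_Ub\le Cd^2$.

Replacing $f(z)$ by $f(-z)$ replaces $t(x,z)$ by $t(-x,-z)$. The same construction therefore gives a function $\eta_-$ for the range $z<x$, and $\eta=\max(\eta_+,\eta_-)$ satisfies (ii).

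Finally, let $0\in U$ and $x\in U$. If $x\le0$, then $x<x+\Delta(x)\le\Delta(0)$. If $x\ge0$, then (11) gives $\Delta(x)\le Cd/\sqrt{p_1(0)}$. The other decision is handled by reflection, which proves (iii). $\square$

*Proof of Theorem 1:* We begin with the upper bounds on $I_n$. Let $Y=\min(S,\sqrt S)$, so that $I_n\le2Y$ by (5) and (7). We may assume that $S>0$.

(a) If $D(0)=0$, the belief never moves. Otherwise, by Lemma 3(i), it stays in the component $U$ that contains $0$. The single function $\eta$ of Lemma 3(ii) then satisfies (9) for every $i$. Since $g_n^2\le n\sum_i\delta_i^2$, Lemma 2 gives $\int g_n^2/\eta^2\le Cn(S+\sqrt S)$. By Hölder's inequality, for every interval $V$,
$$\Big(\int_Vg_n^{2/3}\Big)^3\le Cn\,(S+\sqrt S)\Big(\int_V\eta\Big)^2.\tag{12}$$
Take $V=\mathbb R$. As $g_n\le\sqrt S$, we have $\int g_n^{2/3}\ge S^{5/6}$, and so $S^{5/2}\le Cnd^4(S+\sqrt S)$. Treating $S\le1$ and $S>1$ separately, we get $\max(Y^2,Y^3)\le Cnd^4$. Hence $Y\le CW_F$.

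(b) If a nondecreasing rule is almost everywhere constant, then $t=0$ and we take $\eta=0$. Otherwise $F_1$ is strictly increasing, and Lemma 3 applies with $U=\mathbb R$. In either case (9) holds with $\int\eta_i^2\le Cd^3$. By the Cauchy–Schwarz inequality and Lemma 2,
$$S^2=\Big(\sum_i\int\delta_i\Big)^2\le\Big(\sum_i\int\eta_i^2\Big)\Big(\sum_i\int\frac{\delta_i^2}{\eta_i^2}\Big)\le Cnd^3(S+\sqrt S).$$
Therefore $\max(Y^{3/2},Y^2)\le Cnd^3$, and $Y\le CW_M$.

(c) The decisions are a randomized function of $y_{1:n}$, whose two laws have Bhattacharyya coefficient $e^{-nd^2/8}$. Processing cannot decrease this coefficient, so $I_n\le nd^2/4$.

We now turn to the designs. For Designs 1 and 2, let $W$ be $W_F$ or $W_M$, respectively, and let $R=\rho(W)$. Since $W\ge d^2$, we have $4d\le R\le8\max(W,\sqrt W)$. If $J_n>W$, there is nothing to prove. Otherwise Lemma 1 gives $m_{i-1}([-R,R])\ge B_{i-1}/2$ for all $i\le n$.

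For Design 1, $\psi_R'\ge c/R$ on $[-3R,3R]$. By (4), the rule $\psi_R$ has $D\ge0$ everywhere, and for any $R\ge d$,
$$D(x)\ge cd^2/R\qquad\text{for }|x|\le R.\tag{13}$$
Summing (6) gives $J_n\ge cnd^4/R^2\ge cW$, because $nd^4=\max(W^2,W^3)$.

For Design 2, at most $2R/d$ of the candidate intervals cover $[-R,R]$. The chosen one therefore has mass at least $B_{i-1}d/(4R)$. On this interval, with $\Phi$ the standard normal distribution function,
$$D(x)=\Phi\Big(\frac{x-\tau_i}d+\frac d2\Big)-\Phi\Big(\frac{x-\tau_i}d-\frac d2\Big)\ge cd.$$
Summing (6) gives $J_n\ge cnd^3/R\ge cW$, because $nd^3=\max(W^{3/2},W^2)$.

For Design 3, the two rules have $D(x)=e^{-1/2}\sin(d/2)\cos(x/d)$ and $D(x)=-e^{-1/2}\sin(d/2)\sin(x/d)$. The squares sum to $e^{-1}\sin^2(d/2)\ge cd^2$, so (6) gives $J_n\ge cnd^2$. Since $I_n\ge J_n$, the proof is complete. $\square$

By (2), $\mathbb E_1\pi_n\ge1-\varepsilon$ is equivalent to $I_n\ge\log(1/(2\varepsilon))$. Inverting (3) gives the following.

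**Corollary 1.** *For $0<d\le1$ and $0<\varepsilon\le1/4$, the least $n$ for which some schedule achieves $\mathbb E_1\pi_n\ge1-\varepsilon$ is, up to absolute constants,*
$$\frac{\log^3(1/\varepsilon)}{d^4}\ \text{(fixed)},\qquad\frac{\log^2(1/\varepsilon)}{d^3}\ \text{(monotone)},\qquad\frac{\log(1/\varepsilon)}{d^2}\ \text{(arbitrary)}.$$

Design 1 uses the horizon. The next theorem describes what one rule can achieve without it.

**Theorem 2.** *Fix $0<d\le1$ and positive integers $N_1,N_2,\dots$. There is a fixed schedule with $I_{N_j}\ge2^j$ for all large $j$ if and only if*
$$\sum_j\big(8^j/N_j\big)^{1/2}<\infty.\tag{14}$$
*When (14) holds, the rule can be taken to be increasing.*

*Proof:* Assume (14). For a constant $M$ to be chosen, let $\omega_j=M(8^j/N_j)^{1/2}$, and take $j_0$ with $\sum_{j\ge j_0}\omega_j\le1$. Define
$$f=\sum_{j\ge j_0}\omega_j\psi_{\rho(2^j)}+\Big(1-\sum_{j\ge j_0}\omega_j\Big)\psi_1 .$$
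Since $D$ is linear in $f$, (13) gives $D(x)\ge c\omega_jd^2/2^j$ for $|x|\le\rho(2^j)$ and $j\ge j_0$. If $J_{N_j}<2^j$ for such a $j$, Lemma 1 yields
$$J_{N_j}\ge cN_j\omega_j^2d^4/4^j=cM^2d^42^j.$$
This is a contradiction once $cM^2d^4\ge1$. Hence $I_{N_j}\ge J_{N_j}\ge2^j$.

Conversely, suppose that a fixed rule has $I_{N_j}\ge2^j$ for all large $j$. Then $D(0)\ne0$. Let $\eta$ be given by Lemma 3 for the component containing $0$. Fix a large $j$, and put $n=N_j$ and $T=2^{j-1}$, so that $B_n\le e^{-T}$ by (5).

Stop the process the first time that $|L_i|>2T$, replacing all later decisions by a blank symbol. We mark the quantities of the stopped process with a tilde. This process satisfies (8) with $t(x,\cdot)$ replaced by $0$ for $|x|>2T$. The proofs of (7), Lemma 2 and (12) therefore apply to it unchanged, with the same $\eta$.

We have $\tilde B_n\le B_n+\mathrm{sech}\,T\le3e^{-T}$, so $\tilde g_n(0)\ge T-\log3$. For large $j$, it follows that $\tilde g_n\ge T/4$ on $V_j=(T/4,T/2)$. Also, by Lemma 3(iii), the stopped log-odds lie in $[-3T,3T]$ for large $j$. The $1$-Lipschitz function $\tilde g_n$ vanishes outside this interval, so $\tilde S\le9T^2$.

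Now (12) gives $T^5\le CnT^2(\int_{V_j}\eta)^2$, that is,
$$\int_{V_j}\eta\ge c\,(8^j/N_j)^{1/2}.$$
The intervals $V_j$ are disjoint and $\eta$ is integrable, so (14) holds. $\square$

**Corollary 2.** *Fix $0<d\le1$. A fixed schedule with $\liminf_n I_n(\log n)^\gamma/n^{1/3}>0$ exists if and only if $\gamma>2/3$.*

*Proof:* For $\gamma>2/3$, apply Theorem 2 with $N_j=\lceil8^jj^{3\gamma}\rceil$ and use the monotonicity of $I_n$. For $\gamma\le2/3$, such a schedule would have $I_{N_j}\ge2^j$ for all large $j$, with $N_j=\lceil M8^jj^2\rceil$ and $M$ large. The series (14) diverges for this sequence. $\square$

## 5. COMPARISON WITH POSTERIOR SAMPLING

To measure the improvement, we bound the performance of the rule of [7].

**Proposition 1.** *If $0<d\le1$ and all agents use $\psi_1$, then $I_n\le\log(1+nd^4)$.*

*Proof:* Since $\psi_1'=\psi_1(1-\psi_1)$, Jensen's inequality gives $F_1'\le F_1(1-F_1)$. At a social belief $\pi$ with log-odds $x$, write $q_k=p_k(1|x)$. The log-odds of $q_1$ exceed those of $q_0$ by at most $d^2$. Hence $0\le D\le\kappa q_0(1-q_1)$, where $\kappa=e^{d^2}-1\le2d^2$.

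Under posterior sampling, $\pi q_1+(1-\pi)q_0=\pi$, so $q_0\le\pi\le q_1$. It follows that
$$\chi_k:=\frac{D^2}{q_k(1-q_k)}\le\kappa^2\pi(1-\pi),\qquad k=0,1.$$
Given the history, the expected one-step increase of $e^{L}+e^{-L}$ is
$$\pi e^x\chi_0+(1-\pi)e^{-x}\chi_1\le\kappa^2\big(\pi^3+(1-\pi)^3\big)\le4d^4.$$
Thus $\mathbb E\cosh^2(L_n/2)\le1+nd^4$, and Jensen's inequality gives $e^{-I_n}\ge1/(1+nd^4)$. $\square$

Posterior sampling therefore needs at least $(1/(2\varepsilon)-1)d^{-4}$ agents to reach accuracy $\varepsilon$. Design 1 replaces the factor $1/\varepsilon$ by $\log^3(1/\varepsilon)$. The factor $d^{-4}$, which is consistent with the slow start at weak signals in [7, Fig. 2], cannot be removed by any common rule. Predetermined thresholds reduce it to $d^{-3}$, and randomized monotone rules do no better in order.

The impossibility results also limit individual accuracy. Any estimate of the hypothesis from $\alpha_{1:n}$, including $\alpha_n$ itself, errs with probability at least $\mathbb E\min(\pi_n,1-\pi_n)\ge\frac14e^{-I_n}$.

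These limits come from the requirement in (1) that the history affect a decision only through the private belief. Agents who ignore the history and announce $\mathbf 1\{y_n>\theta/2\}$ are outside this model, and they attain an exponent of order $nd^2$.

## 6. CONCLUSION

For Gaussian signals with signal-to-noise ratio at most one, we determined the order of the best exponent of the expected social belief when decisions are random functions of private beliefs. For a given signal strength and a large horizon $n$, it is $n^{1/3}$ for a common rule, $n^{1/2}$ for predetermined monotone rules, and $n$ for arbitrary predetermined rules. A common rule that does not use the horizon is subject to the exact condition (14). The optimal constants, and the corresponding limits for other signal distributions, remain open.
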